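\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\smin}{\sigma_{\min}}

\title{A short proof of the backward error bound for the improved\\ two-level orthogonal Arnoldi procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{R} bounds a perturbation of the coefficient matrices of a quadratic problem for which the output of the improved two-level orthogonal Arnoldi (I-TOAR) procedure satisfies the first block row of the compact Arnoldi decomposition. We prove this theorem, with a smaller constant, by applying one elementary lemma on modified Gram--Schmidt twice. As in the original analysis, the computed factors have full column rank and the Hessenberg matrix holds the Gram--Schmidt coefficients. Instead of neglecting terms of second order in the machine precision $\eps$, we assume $nk\eps\le 1/100$, where $n$ is the order of the matrices and $k$ is the number of Arnoldi vectors. An example shows that the bound does not make the computed basis a basis of a second-order Krylov subspace of nearby data.

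\medskip
\noindent\emph{Keywords:} Second-order Krylov subspace, Two-level orthogonal Arnoldi procedure, Modified Gram--Schmidt, Backward error.
\end{abstract}

\section{Introduction}

Quadratic eigenvalue problems and second-order dynamical systems of large order arise in structural mechanics, acoustics and model order reduction; see \citet{TM}. One can linearize such a problem, which doubles its size, or project it directly onto a small subspace. For the second purpose \citet{BS} introduced second-order Krylov subspaces and the second-order Arnoldi (SOAR) method.

The two-level orthogonal Arnoldi (TOAR) method is a more reliable replacement for SOAR. \citet{LSB} proved that, under mild assumptions, it is backward stable for the Krylov subspace of the linearized problem. They left open an analysis in terms of the coefficient matrices $A$ and $B$. \citet{MP} showed that the subspace computed by TOAR is close to a second-order Krylov subspace of nearby matrices, when the norms of $A$ and $B$ are neither too large nor too small.

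\citet{R} introduced the variant I-TOAR. Theorem 1 of that paper bounds, relative to $\|[A~~B]\|_F$, a perturbation of $A$ and $B$ for which the first block row of the computed Arnoldi relation is exact. Its proof, which draws on \citet{LSB}, goes through five lemmas and measures the orthogonalization errors against the computed Hessenberg matrix. It then estimates that matrix through a pseudoinverse and the unknown perturbation itself, and solves the resulting implicit inequality.

In this paper we measure each orthogonalization error against the vector that is being orthogonalized. Both levels of I-TOAR are sweeps of modified Gram--Schmidt (MGS). Up to rounding, each step of a sweep is an orthogonal projection, whether or not the basis vectors are orthogonal to one another. So nothing grows during a sweep, and the local errors simply add. For a single QR factorization this observation is due to \citet{B}; see also \citet[Theorem 19.13]{H}. Our contribution is to see that using it at both levels gives the whole theorem. The estimate of the Hessenberg matrix, the conditioning of the second level and the implicit inequality all drop out.

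The rest of the paper runs as follows. Section 2 describes the algorithm. Section 3 contains the complete proof. Section 4 gives a counterexample to the interpretation of the theorem in \citet{R}, namely that the computed basis spans a second-order Krylov subspace of nearby matrices, and proves a conditional substitute. Section 5 is the conclusion.

\section{TOAR and I-TOAR methods}

Let $A,B\in\mathbb{R}^{n\times n}$, and let $r_{-1},r_0\in\mathbb{R}^n$ be not both zero. With $r_j=Ar_{j-1}+Br_{j-2}$, the $k$th second-order Krylov subspace is
\[
G_k(A,B;r_{-1},r_0)=\spn\{r_{-1},r_0,\dots,r_{k-1}\}.
\]
Both methods build $Q_j\in\mathbb{R}^{n\times\alpha_j}$ and $U_{j,1},U_{j,2}\in\mathbb{R}^{\alpha_j\times j}$, where $\alpha_j\le j+1$, together with an upper Hessenberg matrix $H\in\mathbb{R}^{k\times(k-1)}$. We write
\[
X_j=Q_jU_{j,1},\qquad Y_j=Q_jU_{j,2},\qquad
U_j=\begin{bmatrix}U_{j,1}\\U_{j,2}\end{bmatrix},\qquad
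V_j=\begin{bmatrix}X_j\\Y_j\end{bmatrix}=\begin{bmatrix}Q_j&\\&Q_j\end{bmatrix}U_j .
\]
The matrix $V_j$ consists of the first $j$ columns of $V_k$. The aim is the compact Arnoldi decomposition
\begin{equation}\label{arnoldi}
\begin{bmatrix}A&B\\I&0\end{bmatrix}V_{k-1}=V_kH .
\end{equation}
At its second level TOAR orthogonalizes against the columns of $U_j$, whereas I-TOAR uses those of $U_{j,1}$ alone. The two levels of I-TOAR are instances of one procedure.

\medskip
\noindent\textbf{Procedure 1 (sweep of $w$ against $P$).} Let $P=[p_1~\cdots~p_m]$ have non-zero columns, and put $w_0=w$. Compute
\[
c_i=p_i^{*}w_{i-1}/d_i,\qquad w_i=w_{i-1}-c_ip_i\qquad(i=1,\dots,m),
\]
where $d_i=\|p_i\|_2^2$, or $d_i=1$ if $p_i$ has been normalized. Choose a scaling factor $c_{m+1}\ne0$ and compute $p_{m+1}=w_m/c_{m+1}$. Return $P_+=[P~~p_{m+1}]$ and the vector $c=(c_i)$. If $w_m=0$, then $c_{m+1}$ and $p_{m+1}$ may be left out.

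\medskip
\noindent\textbf{Algorithm 1 (I-TOAR).} Compute a rank revealing QR factorization $[r_{-1}~~r_0]=Q_1R$. Divide the second and first columns of $R$ by $\|[r_{-1}~~r_0]\|_F$ to get $U_{1,1}$ and $U_{1,2}$. For $j=1,\dots,k-1$ do the following.
\begin{enumerate}
\item[(a)] Compute $z_j=A(Q_jU_{j,1}(:,j))+B(Q_jU_{j,2}(:,j))$.
\item[(b)] Sweep $z_j$ against $Q_j$, with $d_i=1$ and scaling factor $\|w_m\|_2$. Call the output $Q_{j+1}$ and $t_j$. If $w_m=0$ (deflation), no column is added. Otherwise append a zero row to $U_{j,1}$ and to $U_{j,2}$.
\item[(c)] Sweep $t_j$ against $U_{j,1}$, with scaling factor $h_{j+1,j}=(\|w_m\|_2^2+\|u\|_2^2)^{1/2}$. Here $u$ is $U_{j,1}(:,j)-U_{j,2}\,c(1{:}j)$ with all entries except the $\alpha_j$th set to zero. Call the output $U_{j+1,1}$ and $h_j=H(1{:}j+1,j)$.
\item[(d)] Set $U_{j+1,2}=[U_{j,2}~~u/h_{j+1,j}]$.
\end{enumerate}
We consider runs without breakdown, that is, with every $h_{j+1,j}\neq0$.

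This is Algorithm 1 of \citet{R}, read as the error analysis there reads it. Two points need mention. Its step (m) is a misprint for the MGS update. Also, its step (o) gives another formula for the entries of $H$, but the analysis takes them to be the MGS coefficients; see the proof of Lemma 13 there. We do the same, and Section 4 shows that the theorem would be false with the other formula.

\section{Backward Error Analysis}

From now on $Q_j$, $U_j$, $H$ and the vectors and scalars in the sweeps are the \emph{computed} quantities, while $X_j$, $Y_j$ and $V_j$ are exact products of computed factors. As in \citet{R}, $A$ and $B$ are given explicitly, $k\geq2$, and $Q_k$ and $U_{k,1}$ have full column rank. Hence $2\le k\le\alpha_k\le n$. Each arithmetic operation, including a square root, has relative error at most $\eps$. We assume
\begin{equation}\label{small}
nk\eps\le 1/100 .
\end{equation}
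The original statement does not list this condition. Its proof discards $O(\eps^2)$ terms, and so concerns $\eps\to0$ with $n$ and $k$ fixed. Condition \eqref{small} replaces that convention, and we discard nothing.

We use only the following facts about rounding \citep[Section 3.1]{H}. Let $\langle N\rangle$ denote a product of $N$ factors $(1+\delta)^{\pm1}$ with $|\delta|\le\eps$. If $N\eps<1$, then
\[
|\langle N\rangle-1|\le\gamma_N:=N\eps/(1-N\eps).
\]
A computed inner product $x^*y$ of length at most $N$ equals $\sum_l x_ly_l\langle N\rangle$, with a separate factor in each term. Consequently, for $x$ of length at most $n$, the computed norm of $x$ has square $\|x\|_2^2\langle n+2\rangle$, and the normalized vector $q$ has $\|q\|_2^2=\langle n+4\rangle$. We take the columns of $Q_1$ to be normalized to the same accuracy. By \eqref{small}, computed norms are correct to one per cent, and all columns of $Q_k$ have norms in $[0.99,1.01]$.

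The first lemma is Bj\"orck's argument, arranged for Procedure 1. It assumes nothing about the angles between the columns of $P$.

\begin{lem}\label{sweep}
Under \eqref{small}, a sweep against $m\le k$ vectors of length at most $n$ satisfies
\[
\|c_ip_i\|_2,\ \|w_i\|_2\le1.06\,\|w\|_2\quad(i\le m),
\qquad
\|w-P_+c\|_2\le1.1\,(2m+1)\,\eps\,\|w\|_2 .
\]
\end{lem}

\begin{proof}
Let $\Pi_i$ be the orthogonal projector onto $p_i$, and put $\gamma=\gamma_{2n+4}\le\gamma_{4n}\le0.041/k$. For either choice of the divisor, $d_i=\|p_i\|_2^2\langle n+4\rangle$, where the count includes the rounding of the division if there is one. Therefore
\[
c_ip_i=\Pi_i(w_{i-1}+\delta_i),\qquad \|\delta_i\|_2\le\gamma\|w_{i-1}\|_2 .
\]
Since $\Pi_i$ and $I-\Pi_i$ are contractions, both $c_ip_i$ and $w_{i-1}-c_ip_i$ have norm at most $(1+\gamma)\|w_{i-1}\|_2$. The update takes one multiplication and one subtraction per entry, so
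\[
w_i=w_{i-1}-c_ip_i+f_i,\qquad
\|f_i\|_2\le(2\eps+\eps^2)(1+\gamma)\|w_{i-1}\|_2\le2.05\,\eps\|w_{i-1}\|_2 .
\]
As $\eps\le0.005/k$, both $\|c_ip_i\|_2$ and $\|w_i\|_2$ are at most $(1+0.052/k)\|w_{i-1}\|_2$. The first claim follows because $e^{0.052}<1.06$. Adding the updates gives
\[
w-P_+c=(w_m-c_{m+1}p_{m+1})-(f_1+\dots+f_m).
\]
The first term has norm at most $\eps\|w_m\|_2$, and is absent if no column is added. The total is at most $1.06(1+2.05m)\eps\|w\|_2$, which proves the second claim.
\end{proof}

Next we apply Lemma \ref{sweep} at the two levels to bound the residual of the first block row of \eqref{arnoldi},
\[
E=[A~~B]V_{k-1}-X_kH .
\]

\begin{lem}\label{residual}
Under \eqref{small}, $\|E\|_F\le(3nk+5k^2)\,\mu\eps$, where $\mu=\|[A~~B]\|_F\|Q_k\|_2\|U_k\|_2$.
\end{lem}

\begin{proof}
Let $Z=[z_1~\cdots~z_{k-1}]$, and write $E=F_{mv}+F_1$ with $F_{mv}=[A~~B]V_{k-1}-Z$ and $F_1=Z-X_kH$. Step (a) consists of inner products of length at most $k$, inner products of length $n$, and one addition. So, entrywise,
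\[
|F_{mv}|\le\gamma_{n+k+1}\bigl(|A||Q_{k-1}||U_{k-1,1}|+|B||Q_{k-1}||U_{k-1,2}|\bigr).
\]
The matrices $Q_{k-1}$ and $U_{k-1}$ have at most $k$ columns, and $n+k+1\le 5n/2$. Hence
\[
\|F_{mv}\|_F\le k\gamma_{n+k+1}\,\mu\le3nk\,\mu\eps,
\qquad
\|Z\|_F\le\mu+\|F_{mv}\|_F\le1.03\,\mu .
\]

The sweeps in steps (b) and (c) have $m\le k$ and $m\le k-1$, respectively. By Lemma \ref{sweep},
\begin{align*}
z_j&=Q_{j+1}t_j+f, & \|f\|_2&\le1.1(2k+1)\eps\|z_j\|_2,\\
t_j&=U_{j+1,1}h_j+g, & \|g\|_2&\le1.1(2k-1)\eps\|t_j\|_2 .
\end{align*}
By the first claim of that lemma, each entry of $t_j$ has modulus at most $1.08\|z_j\|_2$. As $Q_{j+1}$ has at most $k+1$ columns, each of norm at most $1.01$, we get $\|Q_{j+1}\|_2\|t_j\|_2\le1.1(k+1)\|z_j\|_2$. The $j$th column of $F_1$ is $f+Q_{j+1}g$, so its norm is at most
\[
1.21\bigl(2k+1+(2k-1)(k+1)\bigr)\eps\|z_j\|_2
=1.21(2k^2+3k)\eps\|z_j\|_2\le4.3\,k^2\eps\|z_j\|_2 .
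\]
Thus $\|F_1\|_F\le4.3k^2\eps\|Z\|_F\le5k^2\mu\eps$.
\end{proof}

It remains to move $E$ onto $A$ and $B$ by pseudoinverses. Following \citet{R}, put
\begin{equation}\label{pert}
\Delta A=-\tfrac12EX_{k-1}^\dagger,\qquad \Delta B=-\tfrac12EY_{k-1}^\dagger,
\end{equation}
and let $\zeta_1$ and $\zeta_2$ satisfy
\begin{equation}\label{zeta}
\left\|\begin{bmatrix}X_{k-1}^\dagger\\Y_{k-1}^\dagger\end{bmatrix}\right\|_2\le\zeta_1\|V_{k-1}^\dagger\|_2,
\qquad
\smin(U_{k,1})=\zeta_2\,\smin(U_k).
\end{equation}
We write $\K_2(\cdot)$ for the condition number in the $2$-norm. The last expression in \eqref{main} below is the bound of \citet[Theorem 1]{R}.

\begin{thm}\label{thm}
Assume \eqref{small}, and suppose that the matrices $Q_k$, $U_{k,1}$ and $U_{k,2}$ computed by Algorithm 1 have full column rank. Put $\K=\max\{\K_2(Q_k),\K_2(U_k)\}$ and $\varphi_2=(k+1)(2k+1)\zeta_1/\zeta_2$. Then
\begin{equation}\label{row}
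(A+\Delta A)Q_{k-1}U_{k-1,1}+(B+\Delta B)Q_{k-1}U_{k-1,2}=Q_kU_{k,1}H
\end{equation}
and
\begin{equation}\label{main}
\frac{\|[\Delta A~~\Delta B]\|_F}{\|[A~~B]\|_F}
\le\frac{3nk+5k^2}{\sqrt2}\,\zeta_1\K^2\eps
\le\Bigl(2\zeta_1nk^2+\frac{\varphi_2}{2}\K^2\Bigr)\K^2\eps .
\end{equation}
\end{thm}

\begin{proof}
The matrices $X_{k-1}$ and $Y_{k-1}$ have full column rank. So $\Delta A\,X_{k-1}+\Delta B\,Y_{k-1}=-E$, which is \eqref{row}. We have $\smin(V_{k-1})\ge\smin(V_k)\ge\smin(Q_k)\smin(U_k)$. By \eqref{zeta} and Lemma \ref{residual}, each of $\|\Delta A\|_F$ and $\|\Delta B\|_F$ is therefore at most
\[
\frac{\zeta_1\|E\|_F}{2\,\smin(Q_k)\smin(U_k)}\le\frac{3nk+5k^2}{2}\,\zeta_1\K^2\eps\,\|[A~~B]\|_F .
\]
This gives the first inequality. Since $\zeta_2\le1\le\K$, the second follows from
\[
(3nk+5k^2)/\sqrt2\le2nk^2+(k+1)(2k+1)/2 .
\]
For $k\ge3$ the left side is less than $6nk\le2nk^2$. For $k=2$ the claim reads $(6n+20)/\sqrt2\le8n+7.5$, which holds for $n\ge2$.
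\end{proof}

\noindent\textit{Remark 1:} The hypothesis $\varphi_2\K^4\eps<1$ of the original theorem served to solve the implicit inequality, and is not needed here. The perturbations printed in \citet{R} have $F_{mv}-F_1$ in place of $E$, although \eqref{row}, which is equation (5.3) there, requires the plus sign. We bounded $F_{mv}$ and $F_1$ separately, so \eqref{main} holds with either sign.

\medskip
\noindent\textit{Remark 2:} The factor $\zeta_1$ comes only from the choice \eqref{pert}. The usual choice for Krylov residuals, $[\Delta A~~\Delta B]=-EV_{k-1}^\dagger$ \citep[compare][Lemma 3.4]{MP}, also gives \eqref{row}. By Lemma \ref{residual} its relative size is at most $8nk\K^2\eps$, and it needs no assumption on the rank of $U_{k,2}$.

\section{An example and the second block row}

In the discussion preceding the theorem, \citet{R} infers from \eqref{row} that $Q_k$ is a basis of $G_k(A+\Delta A,B+\Delta B;r_{-1},r_0)$. That inference leaves out the second block row of \eqref{arnoldi}, whose residual is
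\[
F_2=X_{k-1}-Y_kH .
\]
Because step (c) discards entries of $u$, this residual need not be small, and the inference is false.

\begin{eg}
Take $n=5$, $k=3$, $r_{-1}=e_1$ and $r_0=e_2$. Let
\[
Ae_2=e_5,\qquad Ae_3=e_4,\qquad Be_1=e_2+e_3-e_5,
\]
and let all other columns of $A$ and $B$ be zero. Run Algorithm 1 from $Q_1=[e_1~~e_2]$ without rounding errors, which the model allows for every $\eps$. Then $z_1=(e_2+e_3)/\sqrt2$, $z_2=e_4/\sqrt2$, and
\[
Q_3=[e_1~e_2~e_3~e_4],\quad
X_3=\frac{[e_2~e_3~e_4]}{\sqrt2},\quad
Y_3=\frac{[e_1~e_2~e_3]}{\sqrt2},\quad
H=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix}.
\]
The rank hypotheses of Theorem \ref{thm} hold, with $\K=1$, $\zeta_1=2$ and $\zeta_2=1/\sqrt2$. Also $E=0$, while the first column of $F_2$ is $-e_1/\sqrt2$. The second-order Krylov sequence continues with $r_1=e_2+e_3$ and $r_2=e_4+e_5$, and $r_2$ is at distance $1$ from $\spn Q_3$. Since $r_2$ depends continuously on $A$, $B$, $r_{-1}$ and $r_0$, we have $G_3\neq\spn Q_3$ for all sufficiently close data.
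\end{eg}

In this example, step (o) of \citet{R} gives $H(1,1)=-1/2$, or $1/2$ after its sign is corrected, and leaves $Q_3$ and $U_3$ unchanged. Either value makes $E\ne0$ in exact arithmetic. This justifies the reading of $H$ in Section 2.

The following proposition recovers a statement about the subspace when $F_2$ is small. Restoring the companion form by a small change of the Arnoldi basis is the idea of \citet[Theorem 3.1]{MP}. We make the change inside $\spn Q_k$, so that this subspace does not move.

\begin{prop}
Let $Q_k$, $U_{k,1}$ and $U_{k,2}$ have full column rank, and let $\|F_2\|_2<\sigma:=\smin(V_{k-1})$. Then $\spn Q_k=G_k(\tilde A,\tilde B;\,Y_1,\,X_1-F_2(:,1))$ for matrices $\tilde A$ and $\tilde B$ with
\[
\|[\tilde A-A~~\tilde B-B]\|_F\le\frac{\|E\|_F+(\|A\|_2+\|H\|_2)\|F_2\|_F}{\sigma-\|F_2\|_2}.
\]
\end{prop}

\begin{proof}
Form $\tilde V_k$ from $V_k$ by replacing $X_k$ with $\tilde X_k=X_k-[F_2~~0]$. The first $k-1$ columns satisfy $\tilde X_{k-1}=Y_kH$ and $\smin(\tilde V_{k-1})\ge\sigma-\|F_2\|_2$. Moreover,
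\[
\tilde E:=[A~~B]\tilde V_{k-1}-\tilde X_kH=E-AF_2+[F_2~~0]H .
\]
So $[\tilde A~~\tilde B]=[A~~B]-\tilde E\tilde V_{k-1}^\dagger$ obeys the stated bound, and \eqref{arnoldi} holds exactly for $\tilde A$, $\tilde B$ and $\tilde V_k$. The subdiagonal entries of $H$ are non-zero. Hence $\tilde V_k$ spans the $k$th Krylov subspace of the perturbed block matrix generated by its first column, and $[\tilde X_k~~Y_k]$ spans the stated second-order Krylov subspace.

As $\tilde X_{k-1}=Y_kH$, this subspace is the range of $Q_kW$, where $W=[U_{k,2}~~U_{k,1}(:,k)]$. It suffices to see that $W$ has rank $\alpha_k$. If $\alpha_k=k$, then $U_{k,2}$ is nonsingular. If $\alpha_k=k+1$, the last iteration did not deflate, so the last row of $W$ is non-zero exactly in its last entry. Since $U_{k,2}$ has rank $k$, the rank of $W$ is $k+1$.
\end{proof}

\section{Conclusion}

Under its rank assumptions and the condition $nk\eps\le1/100$, the backward error bound of \citet{R} follows from one lemma on an MGS sweep, used at both levels of I-TOAR. The resulting bound has no remainder term and does not involve $\zeta_2$. Like the original theorem, it concerns the first block row of the compact Arnoldi decomposition. A conclusion about second-order Krylov subspaces follows when the second block row also has a sufficiently small residual, which I-TOAR does not guarantee.

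\end{document}
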